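# On the Price of Ties in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A suboptimality gap is known to reduce the sample complexity of tabular offline reinforcement learning from $1/\epsilon^2$ to $1/\epsilon$ when the data cover *every* optimal policy. The standard coverage assumption concerns only *one* optimal policy, and the two assumptions differ when optimal actions are tied. We determine what a tie costs. Suppose that one optimal policy has concentrability $C$, that all positive gaps are at least $\Delta$, and that $K$ time-state pairs have several optimal actions. Up to logarithmic factors, the minimax sample complexity is
$$H^2C\left(\frac{K}{\epsilon^2}+\frac{HS}{\epsilon\max\{\epsilon,\Delta\}}\right).$$
A gap alone therefore gives no worst-case improvement, but the coefficient of $1/\epsilon^2$ counts only the ties. Pessimistic value iteration misses this rate: a single tie can make it pay the full $H^3SC/\epsilon^2$. We attain the rate with a nearly linear-time algorithm that needs no knowledge of $K$, $\Delta$ or $C$.

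## 1 Introduction

In offline reinforcement learning (RL), a policy must be learned from trajectories that a behavior policy has already collected. Consider a tabular problem with horizon $H$ and $S$ states. If the occupancy of some optimal policy is at most $C$ times that of the behavior policy, then $\widetilde\Theta(H^3SC/\epsilon^2)$ trajectories are necessary and sufficient to find an $\epsilon$-optimal policy (Xie et al., 2021; Li et al., 2024).

Wang, Cui and Du (2022) showed that the rate improves to $1/(\epsilon\,\mathrm{gap}_{\min})$, where $\mathrm{gap}_{\min}$ is the smallest *positive* suboptimality gap. This definition allows a state to have several optimal actions. Their coverage coefficient $C^*$ is accordingly a maximum over *all* optimal policies. It is infinite if, for example, two routes are equally good and the behavior policy uses only one.

In their last appendix, Wang et al. show that the algorithm VI-LCB can fail to find an exactly optimal policy when only one optimal policy is covered. Their example concerns one algorithm and gives no rate. It leads to the following question.

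> *If only one optimal policy is covered, how many samples does each tie cost?*

One might expect ties to be free, since either choice is optimal. The difficulty is that an action can be optimal only because of a later action that the data never show. One might then expect a single tie to restore the worst-case complexity, since resolving it requires comparing two large subproblems. Both expectations are wrong. Each tie costs $\widetilde\Theta(H^2C/\epsilon^2)$ trajectories, whatever the size of the problem behind it.

### 1.1 Main Contributions

Table 1 compares our results with earlier ones.

1. We give an algorithm, *deferred pessimism*, with the sample complexity displayed in the abstract (Theorem 4.1). Its guarantee applies to every MDP, because near-ties can be counted as ties. Only ties reachable by the covered policy count.

2. We prove a matching lower bound for every $0\le K\le HS$ (Theorem 6.1). It also shows that no algorithm can identify an exactly optimal policy from uniform coverage of one optimal policy.

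3. We show that VI-LCB needs $\Omega(H^3SC/\epsilon^2)$ trajectories on instances with one tie and a constant gap (Theorem 6.4). As $\epsilon\to0$, it is suboptimal by a factor $HS$, up to logarithms.

| Condition | Upper bound | Lower bound | Source |
|---|---|---|---|
| One optimal policy covered | $\frac{H^3SC}{\epsilon^2}$ | $\frac{H^3SC}{\epsilon^2}$ | Xie et al.; Li et al. |
| All optimal policies covered, gap $\Delta$ | $\frac{H^4SC^*}{\epsilon\Delta}$ | $\frac{H^2SC^*}{\epsilon\Delta}$ | Wang et al. |
| One covered, gap $\Delta$, $K$ ties | $\frac{H^2KC}{\epsilon^2}+\frac{H^3SC}{\epsilon\Delta}$ | $\frac{H^2KC}{\epsilon^2}+\frac{H^3SC}{\epsilon\Delta}$ | **This work** |
| The same with $K=1$, for VI-LCB | $\frac{H^3SC}{\epsilon^2}$ | $\frac{H^3SC}{\epsilon^2}$ | **This work** (lower bound) |

*Table 1: Numbers of trajectories for $\epsilon\le\Delta\le1/8$, without constants and logarithms.*

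## 2 Related Work

**Offline Tabular RL.** Rashidinejad et al. (2021) analyzed VI-LCB under single-policy coverage. Xie et al. (2021) reached the minimax rate with a reference-advantage decomposition. Li et al. (2024) reached it without burn-in, using subsampling and Bernstein bonuses. We use all three devices.

**Gaps and Ties in Offline Learning.** The closest work is Wang et al. (2022). Besides the bound in Table 1, they obtain $H^3SC^*/(\epsilon\Delta)$ after a burn-in that depends on a minimum visitation probability. Hu et al. (2021) and Nguyen-Tang et al. (2023) prove fast rates under other coverage conditions, which a bound on $C$ does not imply. With function approximation, ties and small gaps can obstruct learning from a value class (Chen and Jiang, 2022; Liu et al., 2026). We know of no earlier offline bound that interpolates between the fast and slow rates through the number of ties.

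**Multi-step Bootstrapping and Ensembles.** In online RL, Xu et al. (2021) use Monte Carlo returns through states whose action is already decided, and bootstrap only at undecided states. Their regret bound has a term that counts non-unique optimal actions. Our algorithm follows the same principle, although offline we cannot certify that an action is optimal or collect new rollouts. Sharma et al. (2025) plan over selected decision points for safe policy improvement. Obtaining pessimism from independently propagated ensembles is an idea we take from Ghasemipour et al. (2022) and, for perturbed rewards, from Nguyen-Tang and Arora (2023).

## 3 Preliminaries

**Notations.** We write $[t]_+=\max\{t,0\}$ and $a\vee b=\max\{a,b\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and a tilde also hides logarithms. For a vector $p$ and a function $f$, let $pf=\sum_xp(x)f(x)$ and $\mathrm{Var}_p(f)=pf^2-(pf)^2$. The entrywise product is denoted by $\circ$.

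### 3.1 Markov Decision Processes

The MDP is time-inhomogeneous, with horizon $H$, $S$ states and $A\ge2$ actions. A *node* is a time-state pair $x=(h,s)$, and $h$ is its *level*. A *pair* is a node together with an action, $z=(x,a)$. It has a known reward $r(z)\in[0,1]$ and an unknown distribution $P_z$ over the next node.

We represent the initial distribution by a root $x_0$ at level $0$, with one action and reward zero. Level $H$ leads to a terminal node, at which all functions vanish.

**Policies and Values.** Policies are Markov and may be randomized. We write $V^\pi$ and $Q^\pi$ for the value functions of $\pi$, and $V^*,Q^*$ for the optimal ones. The probability that $\pi$ visits a node or pair is $d^\pi(\cdot)$. Let $\mathrm{SubOpt}(\pi)=V^*(x_0)-V^\pi(x_0)$.

**Gaps and Ties.** Let $\mathrm{gap}(x,a)=V^*(x)-Q^*(x,a)$, and let $\mathrm{gap}_{\min}$ be its smallest positive value. An optimal policy plays a zero-gap action at every node. A node is *tied* if it has at least two zero-gap actions.

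### 3.2 Offline Reinforcement Learning

The learner receives $N\ge3$ independent trajectories of an unknown behavior policy $\mu$.

**Assumption 3.1 (Single optimal policy coverage).** Some deterministic optimal policy $\pi^*$ satisfies $d^{\pi^*}(z)\le C\,d^\mu(z)$ for all $z$.

We fix such a policy and write $d^*=d^{\pi^*}$.

**Definition 3.2 (Tie count).** For $\Delta>0$, let $K(\Delta)$ be the number of nodes $x$ with $d^*(x)>0$ at which some action $a\ne\pi^*(x)$ has $\mathrm{gap}(x,a)<\Delta$.

For $\Delta\le\mathrm{gap}_{\min}$, this is the number of tied nodes that $\pi^*$ can reach.

### 3.3 Deferred Pessimism

Let $\iota=\lceil c_0\log(HSAN/\delta)\rceil$, where $c_0$ is a large absolute constant. Every $\arg\max$ returns the smallest maximizer. The first stage is the subsampled VI-LCB of Li et al. (2024), with different constants and a simpler trimming rule.

**Algorithm 1 (Subsampled VI-LCB).**

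1. Split the data into sets $\mathcal D^0,\mathcal D^1,\mathcal D^2$ of $\lfloor N/3\rfloor$ trajectories each, with visit counts $N^i(z)$.
2. Set $n(z)=\lfloor N^0(z)/4\rfloor$ if $N^0(z)\ge16\iota$, and $n(z)=0$ otherwise. For a kernel $P'$, define
$$\lambda(z)=\frac{\iota}{n(z)\vee\iota},\qquad \beta_z(P',f)=\sqrt{\lambda(z)\mathrm{Var}_{P'_z}(f)}+H\lambda(z).$$
3. Let $\hat P_z$ and $\tilde P_z$ be the empirical laws of the first $n(z)$ transitions from $z$ in $\mathcal D^1$ and $\mathcal D^2$, respectively. Both are zero vectors if $n(z)=0$. If there are too few transitions, stop and return any policy.
4. For levels $H,\dots,0$, compute
$$b(z)=14\beta_z(\hat P,\underline V),\qquad \underline Q(z)=\big[r(z)+\hat P_z\underline V-4b(z)\big]_+,$$
$$\underline V(x)=\max_a\underline Q(x,a),\qquad\underline\pi(x)=\arg\max_a\underline Q(x,a).$$

The second stage reconsiders only the close decisions. For each $\theta$ in $\Theta=\{2^{-i}:1\le i\le\lceil\log_2N\rceil\}$, define the set of *ambiguous* nodes
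$$T_\theta=\{x_0\}\cup\{x:\ \underline Q(x,a)\ge\underline V(x)-\theta\text{ for some }a\ne\underline\pi(x)\}.$$
Let $J=400\iota$, and let $\operatorname{low}_jq_j$ denote the $20\iota$-th smallest of the numbers $q_1,\dots,q_J$. This operation is monotone and commutes with adding a constant.

**Algorithm 2 (Deferred pessimism).**

1. Run Algorithm 1. Draw independent uniform signs $\sigma_j(z)\in\{\pm1\}$ for all pairs $z$ and all $j\le J$.
2. For each $\theta\in\Theta$, do the following for levels $H,\dots,0$.
   - For every pair $z$ at this level and every $j$, compute
   $$Q_j(z)=r(z)+\tilde P_z\underline V+2\sigma_j(z)b(z)+\big[\tilde P_zD_j-14\beta_z(\tilde P,D_j)\big]_+.$$
   - If $x\notin T_\theta$, set $\pi_\theta(x)=\underline\pi(x)$ and $W_j(x)=Q_j(x,\underline\pi(x))$.
   - If $x\in T_\theta$, set $\pi_\theta(x)=\arg\max_a\operatorname{low}_iQ_i(x,a)$, and set $W_j(x)=[\max_a\operatorname{low}_iQ_i(x,a)]_+$ for all $j$.
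   - Let $D_j(x)$ be $W_j(x)-\underline V(x)$, clipped to $[0,2H]$.
3. Let $w_\theta$ be the common value of the $W_j(x_0)$. Return the policy $\hat\pi=\pi_\theta$ with the largest $w_\theta$.

The running time is $\widetilde O(NH+HSA)$.

## 4 Tie-dependent Upper Bounds with Assumption 3.1

**Theorem 4.1.** Under Assumption 3.1, with probability at least $1-\delta$, the output of Algorithm 2 satisfies
$$\mathrm{SubOpt}(\hat\pi)\lesssim\min\left\{\sqrt{\frac{H^3SC\iota}{N}},\ \inf_{0<\Delta\le1}\left(H\sqrt{\frac{K(\Delta)C\iota}{N}}+\frac{H^3SC\iota}{N\Delta}\right)\right\}.$$

Solving for $N$ gives the sample complexity.

**Corollary 4.2.** Suppose also that $\mathrm{gap}_{\min}\ge\Delta$ for some $\Delta\le1$, and that $\pi^*$ reaches at most $K$ tied nodes. Then $\hat\pi$ is $\epsilon$-optimal with probability at least $1-\delta$ once
$$N\ge c\,H^2C\iota\left(\frac K{\epsilon^2}+\frac{HS}{\epsilon(\epsilon\vee\Delta)}\right),$$
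where $c$ is an absolute constant.

Theorem 4.1 remains informative when $\mathrm{gap}_{\min}$ is tiny. If only a few nodes have small gaps, the infimum can treat those nodes as ties and use a large $\Delta$ for the rest.

## 5 Main Proof Techniques

The lemmas below hold together on an event of probability at least $1-\delta$. Appendix A constructs this event and proves Lemmas 5.1 and 5.2. Appendix B proves the other two lemmas and Theorem 4.1.

### 5.1 Pessimistic Estimates

For a deterministic policy $\pi$, let $u^\pi(x)$ be the expected sum of $\lambda(z)$ along a trajectory of $\pi$ started at $x$. Let $v^\pi(x)$ be the corresponding expected sum of $\mathrm{Var}_{P_z}(\underline V)$.

**Lemma 5.1.** We have $\underline Q\le Q^*$. There is an absolute constant $c_1$ such that, for every deterministic $\pi$ and every node $x$,
$$V^\pi(x)-\underline Q(x,\pi(x))\le c_1H\sqrt{u^\pi(x)},\qquad v^\pi(x)\lesssim H^2\big(1+u^\pi(x)\big).$$

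Write $u=u^{\pi^*}$, $u_0=u(x_0)$ and $e=V^*-\underline V$. The lemma gives $0\le e\le c_1H\sqrt u$, and coverage will give $u_0\lesssim HSC\iota/N$. Define the set of *thin* nodes by
$$U_\theta=\{x:\ c_1H\sqrt{u(x)}\ge\theta\}.$$
At a thin node, $e\le c_1^2H^2u/\theta$. This is the thresholding step of Simchowitz and Jamieson (2019) and Wang et al. (2022), and it produces the $1/N$ term. Outside $U_\theta$, we will see that every ambiguous node other than the root is a near-tie.

### 5.2 Deferring the Penalty

VI-LCB adds its bonuses along the trajectory, so it pays their weighted $\ell_1$ norm. Between ambiguous nodes, Algorithm 2 makes no choice based on $\mathcal D^2$. The sampling errors there partly cancel, and an $\ell_2$ penalty suffices. The weights in this norm are unknown visitation probabilities. The random signs let the algorithm apply the penalty without estimating them.

Let $\xi(z)=(\tilde P_z-P_z)\underline V$ if $n(z)>0$, and $\xi(z)=0$ otherwise. The noise in copy $j$ is
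$$\xi_j(z)=\xi(z)+2\sigma_j(z)b(z).$$
For each $\theta$, we use two kinds of weight vectors, both indexed by pairs.

- $\omega_z$ is the occupancy of the following segment: play $z$, then follow $\underline\pi$, and stop on arrival in $T_\theta$.
- For $x\notin U_\theta$, $\omega^*_x$ is the occupancy of the following segment: play $(x,\pi^*(x))$, then follow $\pi^*$, and stop on arrival in $T_\theta\cup U_\theta$.

No action is played at the node where a segment stops.

**Lemma 5.2.** Each of these vectors $\omega$ satisfies
$$-7\|\omega\circ b\|_2\le\operatorname{low}_j\langle\omega,\xi_j\rangle\le0.$$

The right inequality makes the algorithm pessimistic, even in poorly covered regions.

**Lemma 5.3.** For every $\theta$ and $j$, the clipping is inactive and $0\le D_j\le2(V^{\pi_\theta}-\underline V)$. Moreover, $w_\theta\le V^{\pi_\theta}(x_0)$.

The left inequality bounds the cost of this pessimism. Segments starting at different ambiguous nodes are disjoint parts of a trajectory, so they share one total variance of order $H^2$.

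**Lemma 5.4.** If $u_0\le1$, $\theta\in\Theta$ and $2\theta\le\Delta$, then
$$V^*(x_0)-w_\theta\lesssim H\sqrt{\frac{(K(\Delta)+1)C\iota}{N}}+\frac{H^2u_0}{\theta}.$$

## 6 Tie-dependent Lower Bounds

An algorithm here is any map, possibly randomized, from the dataset and the reward function to a policy.

**Theorem 6.1.** There is an absolute constant $c>0$ with the following property. Let $H\ge4$, $S\ge6$, $A\ge3$, $C\ge2$, $0<\Delta\le1/8$ and $0<\epsilon\le H/256$. Let $0\le K\le HS$ be an integer, and suppose that
$$N\le c\,H^2C\left(\frac K{\epsilon^2}+\frac{HS}{\epsilon(\epsilon\vee\Delta)}\right).$$
Then every algorithm has suboptimality greater than $\epsilon$, with probability at least $1/7$, on some instance that satisfies Assumption 3.1, has $\mathrm{gap}_{\min}\ge\Delta$, and has at most $K$ tied nodes in total.

The construction starts from a hard instance with small gaps. It then changes only actions that $\mu$ never plays, so that every small gap becomes an exact tie while the law of the data stays the same. Two consequences follow, for the same ranges of $H,S,A,C$ and $\epsilon$.

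**Corollary 6.2.** Under Assumption 3.1 and $\mathrm{gap}_{\min}\ge1/2$ alone, $\Omega(H^3SC/\epsilon^2)$ trajectories are necessary.

**Corollary 6.3.** Suppose that there is one tied node, that $\mathrm{gap}_{\min}\ge1/2$, and that $d^\mu(z)\ge1/12$ whenever $d^*(z)>0$. Then $\Omega(H^2/\epsilon^2)$ trajectories are still necessary. In particular, no finite sample size guarantees an exactly optimal policy with probability greater than $6/7$.

Corollary 6.3 extends the negative example of Wang et al. (2022) from VI-LCB to all algorithms. Our last result shows that the second stage of Algorithm 2 cannot be dropped.

**Theorem 6.4.** There is an absolute constant $S_0$ such that the following holds for $H\ge8$, $S\ge S_0$, $C\ge2$ and $N\ge HSC\iota$. On some instance that satisfies Assumption 3.1, has $\mathrm{gap}_{\min}\ge1/2$ and has exactly one tied node, the policy of Algorithm 1 satisfies
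$$\mathrm{SubOpt}(\underline\pi)\gtrsim\sqrt{H^3SC\iota/N}$$
with probability at least $1-\delta$.

On the same instance, Algorithm 2 has suboptimality $O(H\sqrt{C\iota/N}+H^3SC\iota/N)$. The proofs for this section are in Appendices C and D.

## 7 Conclusion

Under single-policy coverage, the number of ties determines how much a gap can help. The minimax rate moves linearly in that number from the fast rate to the worst-case rate. Adding bonuses along the trajectory misses this dependence, and deferring the penalty to ambiguous nodes recovers it.

Our bounds leave logarithmic factors open, and the lower bound does not treat $C<2$. We also have not determined the joint dependence on $K$, $C$ and $C^*$ when the other optimal policies have small but positive coverage.

## A Concentration and VI-LCB Analysis

### A.1 Proof Preparation

The good event consists of (1), (3) and the inequalities of Lemma 5.2. These are $O(HSA|\Theta|J)$ statements, and each fails with probability $O(\exp(-\iota))$. For large $c_0$, a union bound gives total failure probability at most $\delta$.

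**Counts.** For every pair $z$,
$$n(z)\le\min\{N^1(z),N^2(z),Nd^\mu(z)\},\qquad d^\mu(z)\lambda(z)\le160\iota/N.\tag{1}$$
To see this, note that each $N^i(z)$ is binomial with mean $\nu=\lfloor N/3\rfloor d^\mu(z)\ge Nd^\mu(z)/5$.

- If $\nu\ge8\iota$, Chernoff's bounds give $\nu/2\le N^i(z)\le2\nu$. Hence $n(z)\le\nu/2$. Moreover, either $n(z)\ge N^0(z)/8\ge\nu/16$, or $N^0(z)<16\iota$ and so $\nu<32\iota$.
- If $\nu<8\iota$, Chernoff's bound gives $N^0(z)<16\iota$, so $n(z)=0$.

In both cases $n(z)\vee\iota\ge\nu/32$, and (1) follows. Assumption 3.1 then gives
$$d^*(z)\lambda(z)\le160C\iota/N,\qquad u_0=\sum_zd^*(z)\lambda(z)\lesssim HSC\iota/N.\tag{2}$$

**Independence.** Generate each of $\mathcal D^1$ and $\mathcal D^2$ as follows. For every pair, draw an infinite i.i.d. list of successors in advance, and let the $\ell$-th visit to that pair use the $\ell$-th entry. We analyze the algorithm that reads the first $n(z)$ entries of each list. It coincides with the actual algorithm under (1), and its samples are independent given $\mathcal D^0$.

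**Transitions.** Let $(P',f)$ be $(\hat P,\underline V)$, $(\tilde P,\underline V)$, or $(\tilde P,D_j)$ for any $j$ and $\theta$. Then, for every $z$,
$$|(P'_z-P_z)f|\le2\beta_z(P,f)\le14\beta_z(P',f)\le98\beta_z(P,f).\tag{3}$$
In each case $0\le f\le2H$. Given $\mathcal D^0$, the restriction of $f$ to the level after $z$ is independent of $P'_z$.

If $n(z)=0$, then $\beta_z(P',f)=H$ and $H\le\beta_z(P,f)\le2H$, so (3) holds. Otherwise $n=n(z)\ge4\iota$, and Bernstein's inequality gives the first inequality of (3).

For the other two, we use Theorem 10 of Maurer and Pontil (2009). It states that the unbiased sample variance $V_n$ of $n\ge2$ independent variables in $[0,R]$ satisfies
$$\big|\sqrt{V_n}-\sqrt{\mathbb EV_n}\big|\le R\sqrt{2\iota/(n-1)}$$
with probability at least $1-2\exp(-\iota)$. Passing to the plug-in variance changes the square root by at most $R/\sqrt n$. With $R=2H$, the empirical and true standard deviations therefore differ by at most $6H\sqrt{\lambda(z)}$. Hence $\beta_z(P,f)$ and $\beta_z(P',f)$ are within a factor $7$ of each other.

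### A.2 Proof of Lemma 5.1

This is the total variance argument of Li et al. (2024), started from an arbitrary node as in Wang et al. (2022). By (3),
$$r(z)+P_z\underline V-5b(z)\le\underline Q(z)\le\big[r(z)+P_z\underline V-3b(z)\big]_+\le r(z)+P_z\underline V.\tag{4}$$
Backward induction gives $\underline Q\le Q^*$.

Fix $\pi$ and $x$. In this proof only, write $u=u^\pi(x)$ and $v=v^\pi(x)$. Let $F$ be the expected sum of $b$ along $\pi$ from $x$. Iterating the left inequality of (4) gives
$$V^\pi(x)-\underline Q(x,\pi(x))\le5F.$$
By (3) and Cauchy–Schwarz, $F\le98(\sqrt{uv}+Hu)$.

For any pair $z=(y,a)$, (4) shows that $\underline V(y)-P_z\underline V+5b(z)\ge0$. Since $0\le\underline V\le H$,
$$\mathrm{Var}_{P_z}(\underline V)\le P_z\underline V^2-\underline V(y)^2+2H\big(\underline V(y)-P_z\underline V+5b(z)\big).$$
Summing along $\pi$ and telescoping gives $v\le2H^2+10HF$. Thus $F\lesssim H\sqrt u+\sqrt{HuF}+Hu$, which implies $F\lesssim H(\sqrt u+u)$.

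The bound on $v$ follows. So does the value bound when $u\le1$. When $u>1$, the value bound holds because values lie in $[0,H]$. ∎

### A.3 Proof of Lemma 5.2

Condition on $\mathcal D^0$ and on the lists for $\mathcal D^1$. This fixes $\omega$, $b$ and $\underline V$. Put $\rho=\|\omega\circ b\|_2$.

The variable $\langle\omega,\xi\rangle$ is a sum of independent centered terms, one for each sample. Bernstein's inequality, Cauchy–Schwarz and (3) give
$$|\langle\omega,\xi\rangle|\le\sqrt{2\sum_z\omega(z)^2\lambda(z)\mathrm{Var}_{P_z}(\underline V)}+\frac23\max_z\omega(z)H\lambda(z)\le2\sqrt{\sum_z\omega(z)^2\beta_z(P,\underline V)^2}\le\rho.$$

The variables $X_j=2\langle\omega\circ b,\sigma_j\rangle$ are independent and symmetric. They satisfy $\mathbb EX_j^2=4\rho^2$ and $\mathbb EX_j^4\le3(4\rho^2)^2$. The Paley–Zygmund and Hoeffding inequalities give
$$\Pr(X_j\le-\rho)\ge3/32,\qquad\Pr(X_j<-6\rho)\le\exp(-9/2)<0.012.$$
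The first probability exceeds $1/20$ by more than $0.038$, and the second is below $1/20$ by more than $0.038$. Apply Hoeffding's inequality to the two corresponding counts among the $J=400\iota$ copies. With probability at least $1-2\exp(-\iota)$,
$$-6\rho\le\operatorname{low}_jX_j\le-\rho.$$
The lemma follows because $\langle\omega,\xi_j\rangle=\langle\omega,\xi\rangle+X_j$. ∎

## B Upper Bound with Tie-dependent Analysis

Fix $\theta$, and write $T=T_\theta$, $U=U_\theta$ and $\pi=\pi_\theta$.

### B.1 One-step Bounds

By (3) and $D_j\ge0$, the last term of $Q_j(z)$ lies between $P_zD_j-100\beta_z(P,D_j)$ and $P_zD_j$. Also, $\tilde P_z\underline V=P_z\underline V+\xi(z)$ when $n(z)>0$. When $n(z)=0$, the left side is smaller by an amount between $0$ and $H\le\beta_z(P,D_j)$. Hence
$$-101\beta_z(P,D_j)\le Q_j(z)-\big(r(z)+P_z(\underline V+D_j)+\xi_j(z)\big)\le0.\tag{5}$$
By (3), both $\hat P_z\underline V$ and $\tilde P_z\underline V$ are within $b(z)$ of $P_z\underline V$. Therefore
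$$|\xi_j(z)|\le3b(z),\qquad Q_j(z)\ge r(z)+\hat P_z\underline V-4b(z).\tag{6}$$

### B.2 Proof of Lemma 5.3

Define $Z_j(x)=\langle\omega_{(x,\underline\pi(x))},\xi_j\rangle$ for $x\notin T$, and $Z_j=0$ on $T$. For every pair $z$, the definition of $\omega_z$ gives
$$\langle\omega_z,\xi_j\rangle=\xi_j(z)+P_zZ_j.$$
We prove by backward induction that
$$W_j\le V^\pi+Z_j,\qquad0\le W_j-\underline V\le2(V^\pi-\underline V).\tag{7}$$
Suppose that (7) holds at the next level. Then the clipping is inactive there, and (5) gives
$$Q_j(z)\le Q^\pi(z)+\langle\omega_z,\xi_j\rangle.\tag{8}$$

*Case $x\in T$.* By (8) and Lemma 5.2, $\operatorname{low}_jQ_j(x,\pi(x))\le V^\pi(x)$. Since $V^\pi\ge0$, we get $W_j(x)\le V^\pi(x)$. By (6), $W_j(x)\ge\underline V(x)$. These two inequalities imply (7).

*Case $x\notin T$.* Let $z=(x,\underline\pi(x))$. The first part of (7) is (8). Any other action $a$ has $0\le\underline Q(x,a)<\underline V(x)-\theta$, so $\underline V(x)>0$ and
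$$\underline V(x)=r(z)+\hat P_z\underline V-4b(z).$$
Thus (6) gives $W_j(x)\ge\underline V(x)$.

Let $\alpha=r(z)+P_z\underline V-\underline V(x)$, which is the deficit in the sense of Wang et al. (2022). By (3) and (6), $\alpha\ge3b(z)\ge\xi_j(z)$. Now (5) and the induction hypothesis give
$$W_j(x)-\underline V(x)\le2\alpha+P_zD_j\le2\alpha+2P_z(V^\pi-\underline V)=2\big(V^\pi(x)-\underline V(x)\big).$$

This proves (7). Since $x_0\in T$, it also gives $w_\theta\le V^\pi(x_0)$. ∎

### B.3 Proof of Lemma 5.4

**Step 1: counting ambiguous nodes.** Let $x\notin U$ be a node other than the root. By Lemma 5.1,
$$\underline V(x)\ge\underline Q(x,\pi^*(x))>V^*(x)-\theta.$$

If $x\notin T$, every $a\ne\underline\pi(x)$ has $\underline Q(x,a)<V^*(x)-\theta$. Hence $\underline\pi(x)=\pi^*(x)$.

If $x\in T$, two different actions satisfy
$$Q^*(x,a)\ge\underline Q(x,a)\ge\underline V(x)-\theta>V^*(x)-\Delta,$$
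and one of them differs from $\pi^*(x)$. Including the root, at most $K(\Delta)+1$ nodes of $T\setminus U$ therefore have $d^*(x)>0$.

**Step 2: a recursion along $\pi^*$.** Lemmas 5.1 and 5.3 give $0\le D_j\le2e\le2c_1H\sqrt u$. Hence
$$\beta_z(P,D_j)\le\gamma(z):=2c_1H\sqrt{\lambda(z)P_zu}+H\lambda(z).$$
For $x\notin U$, write $z=(x,\pi^*(x))$ and $\rho(x)=\|\omega_x^*\circ b\|_2$. Define $\Lambda=e$ on $U$, and
$$\Lambda(x)=101\gamma(z)+P_z\Lambda+7\rho(x)\mathbb I\{x\in T\}\qquad\text{for }x\notin U.$$
Define $Y_j(x)=\langle\omega_x^*,\xi_j\rangle$ outside $T\cup U$, and $Y_j=0$ on $T\cup U$. Then $\langle\omega^*_x,\xi_j\rangle=\xi_j(z)+P_zY_j$ for every $x\notin U$. We claim that
$$W_j\ge V^*+Y_j-\Lambda.\tag{9}$$

On $U$, this says $W_j\ge\underline V$, which holds by Lemma 5.3. For $x\notin U$, (5) and the claim at the next level give
$$Q_j(z)\ge V^*(x)+\langle\omega^*_x,\xi_j\rangle-101\gamma(z)-P_z\Lambda.$$
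If $x\notin T$, then $W_j(x)=Q_j(z)$ by Step 1, and (9) follows. If $x\in T$, then $W_j(x)\ge\operatorname{low}_iQ_i(z)$, and (9) follows from Lemma 5.2.

**Step 3: summing the recursion.** Let $(x_h)$ be a trajectory of $\pi^*$. The Markov property and $\lambda\ge0$ imply
$$\mathbb E\,u(x_\tau)\le u_0\qquad\text{for every stopping time }\tau.\tag{10}$$
Let $\tau$ be the first time in $U$, or the terminal time if $U$ is never reached. Unrolling $\Lambda$ in (9) gives
$$V^*(x_0)-w_\theta\le\mathbb E\,e(x_\tau)+101\sum_zd^*(z)\gamma(z)+7\sum_{x\in T\setminus U}d^*(x)\rho(x).$$

On $U$ we have $e\le c_1^2H^2u/\theta$. By (10), the first term is at most $c_1^2H^2u_0/\theta$.

For the second term, (10) at the deterministic times $1,\dots,H$ gives $\sum_zd^*(z)P_zu\le Hu_0$. By Cauchy–Schwarz and $\theta\le1$,
$$\sum_zd^*(z)\gamma(z)\le2c_1H\sqrt{u_0\cdot Hu_0}+Hu_0\lesssim H^2u_0/\theta.$$

For the third term, each pair on a trajectory belongs to at most one segment that starts in $T\setminus U$. Therefore
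$$\sum_{x\in T\setminus U}d^*(x)\omega^*_x(z)\le d^*(z)\qquad\text{for every }z.$$
Using this inequality, then (2) and (3), and finally Lemma 5.1 with $u_0\le1$, we obtain
$$\sum_{x\in T\setminus U}d^*(x)^2\rho(x)^2\le\sum_zd^*(z)^2b(z)^2\lesssim\frac{C\iota}{N}\left(v^{\pi^*}(x_0)+H^2u_0\right)\lesssim\frac{H^2C\iota}N.$$
By Step 1, the sum over $x$ has at most $K(\Delta)+1$ nonzero terms. Cauchy–Schwarz completes the proof. ∎

### B.4 Proof of Theorem 4.1

Lemma 5.3 gives $V^{\hat\pi}\ge\underline V$. Thus $\mathrm{SubOpt}(\hat\pi)\le e(x_0)\le c_1H\sqrt{u_0}$, and (2) gives the first bound.

Now fix $\Delta\in(0,1]$. If $u_0>1$ or $\Delta<2/N$, then $H^3SC\iota/(N\Delta)\gtrsim H$ and there is nothing to prove. Assume that neither holds.

*Case $K(\Delta)\ge1$.* Choose $\theta\in\Theta$ with $\Delta/4<\theta\le\Delta/2$. Lemma 5.3 and the selection rule give $V^{\hat\pi}(x_0)\ge w_\theta$. The bound follows from Lemma 5.4 and (2).

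*Case $K(\Delta)=0$.* We use the first-disagreement argument of Wang et al. (2022). Follow $\pi^*$ until the first node $x_\tau$ at which $\hat\pi$ chooses a different action, or until the terminal node. At a disagreement,
$$\Delta\le V^*(x_\tau)-V^{\hat\pi}(x_\tau)\le e(x_\tau).$$
By (10),
$$\mathrm{SubOpt}(\hat\pi)=\mathbb E\big[V^*(x_\tau)-V^{\hat\pi}(x_\tau)\big]\le\frac{\mathbb E\,e(x_\tau)^2}{\Delta}\le\frac{c_1^2H^2u_0}{\Delta}.$$
The bound follows from (2). ∎

## C Tie-dependent Lower Bounds

### C.1 Construction of the MDP Families and Behavior Policy

Set
$$L=\lfloor H/2\rfloor-1,\qquad G=\frac{H-L-1}{2},\qquad k_{\max}=L\left\lfloor\frac{S-3}{3}\right\rfloor.$$
Then $G\ge H/4\ge1$ and $k_{\max}\ge HS/40$. The construction has three parameters: an integer $1\le k\le k_{\max}$, a mass $p\in(0,1]$, and a bias $\eta\in(0,1/8]$.

**Default rule.** Unless stated otherwise, action $1$ pays $1/2$, all other actions pay $0$, and every action leads to an absorbing state $s_b$. A second absorbing state $s_g$ has the same rewards, except that action $1$ pays $1$ from level $L+2$ onward.

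The *excess* of a value at level $h$ is its difference from $V^*(h,s_b)$. The state $s_g$ has optimal excess $G$ at all levels up to $L+2$.

**Decision nodes.** Divide $3\lfloor(S-3)/3\rfloor$ further states into triples. Choose $k$ *decision nodes* at levels $1,\dots,L$, each using the first state of a triple. The other two states of that triple, at the next level, are the *side nodes* $t_{y,1},t_{y,2}$ of the decision node $y$.

As in Domingues et al. (2021), we use a waiting state $s_w$ to spread the decisions over levels. The initial distribution gives mass $p/k$ to each decision node at level $1$ and the rest to $s_w$. At each level, $s_w$ sends unconditional mass $p/k$ to each decision node at the next level, whatever the action, and keeps the rest. Every policy thus reaches each decision node with probability $p/k$.

**Transitions.** Fix $\phi\in\{1,2\}^k$, indexed by the decision nodes. At a decision node $y$, the actions are as follows.

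| Action $a$ | Reward | Next node |
|---|---|---|
| $\phi_y$ | $1/2$ | $t_{y,a},\,s_g,\,s_b$ with probabilities $2\eta,\ \frac12-\eta,\ \frac12-\eta$ |
| $3-\phi_y$ | $1/2$ | $t_{y,a},\,s_g,\,s_b$ with probabilities $2\eta,\ \frac12-2\eta,\ \frac12$ |
| $a\ge3$ | $0$ | $t_{y,1},\,t_{y,2},\,s_b$ with probabilities $\frac14,\ \frac14,\ \frac12$ |

At a side node, actions $1$ and $2$ pay $1/2$. Action $1$ leads to $s_g$ or $s_b$ with equal probability. Action $2$ distinguishes two families of MDPs.

- In the *gap family*, action $2$ leads to $s_b$ at both side nodes.
- In the *tie family*, it leads to $s_b$ at $t_{y,\phi_y}$ and to $s_g$ at $t_{y,3-\phi_y}$.

A trajectory visits at most one decision node. The rewards do not depend on $\phi$.

**Behavior policy.** At decision nodes, $\mu$ plays actions $1,2,3$ with probabilities $1/C$, $1/C$ and $1-2/C$. Elsewhere it plays action $1$.

**Gaps and coverage.** In both families, $Q^*(y,\phi_y)$ has excess
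$$2\eta\cdot G/2+(1/2-\eta)G=G/2.$$
The excess of $Q^*(y,3-\phi_y)$ is $G/2-\eta G$ in the gap family. In the tie family it is $2\eta G+(1/2-2\eta)G=G/2$. Actions $a\ge3$ have excess at most $3G/8-1/2$.

Every other node has a unique optimal action, with all positive gaps at least $1/2$. Thus the tie family has exactly $k$ tied nodes and $\mathrm{gap}_{\min}\ge1/2$. The gap family has no ties and $\mathrm{gap}_{\min}\ge\min\{\eta G,1/2\}$.

Let $\pi^*$ be the optimal policy that plays $\phi_y$ at each $y$. It plays action $1$ at every other node that it reaches. Each trajectory is therefore at most $C$ times as likely under $\pi^*$ as under $\mu$, so Assumption 3.1 holds.

### C.2 Main Proof

**Lemma C.1.** Suppose that $32Np\eta^2\le kC$. In either family, every algorithm has suboptimality greater than $p\eta G/8$, with probability at least $1/7$, for some $\phi$.

*Proof.* We use Assouad's method. Given a policy $\pi$ and a decision node $y$, draw $a\sim\pi(\cdot\mid y)$. If $a\le2$, also draw $a'\sim\pi(\cdot\mid t_{y,a})$. For $i\in\{1,2\}$, let $\ell_y(\pi,i)$ be the probability that the outcome is neither $(a,a')=(i,1)$ nor $(a,a')=(3-i,2)$. The excluded outcomes for $i=1$ and $i=2$ are disjoint, so
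$$\ell_y(\pi,1)+\ell_y(\pi,2)\ge1.\tag{11}$$
By the transition table, every outcome other than $(\phi_y,1)$ and $(3-\phi_y,2)$ has excess at most $G/2-\eta G$. Hence
$$\mathrm{SubOpt}(\pi)\ge p\eta G\,\bar\ell,\qquad\text{where }\ \bar\ell=\frac1k\sum_y\ell_y(\pi,\phi_y)\in[0,1].$$

Let $\phi$ and $\phi'$ differ only at $y$. Since $\mu$ never plays action $2$ at a side node, the laws of the data differ only through the pairs $(y,1)$ and $(y,2)$. For each of these pairs, two transition probabilities change by $\eta$, and both are at least $1/4$. The KL divergence of one such transition is at most its $\chi^2$ divergence, which is at most $8\eta^2$.

By the chain rule, the two datasets have KL divergence at most
$$N\cdot\frac{2p}{kC}\cdot8\eta^2\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. With (11), the output $\hat\pi$ therefore satisfies
$$\mathbb E_\phi\,\ell_y(\hat\pi,\phi_y)+\mathbb E_{\phi'}\,\ell_y(\hat\pi,\phi'_y)\ge1/2.$$
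For uniform $\phi$, we get $\mathbb E\bar\ell\ge1/4$. Since $\bar\ell\le1$, this implies $\Pr(\bar\ell>1/8)\ge1/7$, and the same holds for some fixed $\phi$. ∎

*Proof of Theorem 6.1.* If $K\ge1$, take the tie family with
$$k=\min\{K,k_{\max}\}\ge K/40,\qquad p=1,\qquad\eta=8\epsilon/G.$$
Lemma C.1 applies whenever $N\le kCG^2/(2048\epsilon^2)$.

For any $K$, take the gap family with
$$k=k_{\max},\qquad p=\frac{8\epsilon}{\Delta\vee8\epsilon},\qquad\eta=\frac{\Delta\vee8\epsilon}{G}.$$
Lemma C.1 applies whenever $N\le k_{\max}CG^2/\big(256\epsilon(\Delta\vee8\epsilon)\big)$.

In both cases $\eta\le1/8$, $p\eta G/8=\epsilon$ and $\mathrm{gap}_{\min}\ge\Delta$. For small $c$, the hypothesis on $N$ implies at least one of the two conditions. ∎

*Proof of Corollaries 6.2 and 6.3.* For Corollary 6.2, use the tie family above with $k=k_{\max}$.

For Corollary 6.3, use it with $k=1$, $C=3$ and the decision node at level $1$. Then $d^\mu(y,\phi_y)=1/3$, and action $3$ ensures $d^\mu(t_{y,\phi_y},1)\ge1/12$. From level $2$ onward, each of $s_g$ and $s_b$ has behavior probability at least $1/6$. This gives the stated coverage. The last claim follows by letting $\epsilon\to0$. ∎

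## D Proof of Suboptimality of VI-LCB

We prove Theorem 6.4, reusing $L$, $G$, the default rule and the states $s_g,s_b,s_w$ of Appendix C. Take $S_0\ge10$, and set
$$k=(L-2)(S-5)\ge\frac{HS}{18},\qquad\eta=\frac18\sqrt{\frac{kC\iota}{N}}\le\frac18.$$

**The instance.** Every episode starts at a node $x_1$, where actions $1$ and $2$ pay $1/2$.

- Action $1$ leads to $s_w$, which spreads its mass equally over $k$ *coin nodes* at levels $3,\dots,L$. At a coin node, every action leads to $s_g$ or $s_b$ with equal probability.
- Action $2$ leads to a side node $t$, to $s_g$ and to $s_b$ with probabilities $2\eta$, $1/2-2\eta$ and $1/2$. The node $t$ is as in Appendix C, with action $2$ leading to $s_g$.

Both actions at $x_1$ have optimal excess $G/2$. This is the only tie, and $\mathrm{gap}_{\min}\ge1/2$.

At $x_1$, the behavior policy plays action $1$ with probability $1/C$ and action $2$ otherwise. Elsewhere it plays action $1$. Assumption 3.1 holds with $\pi^*(x_1)=1$.

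Let $\pi'$ play action $2$ at $x_1$ and action $1$ elsewhere. Its suboptimality is $\eta G$. We show that, on the event of Appendix A, VI-LCB returns $\pi'$.

**Action 2 receives a small penalty.** The policy $\pi'$ can reach at most $2H+1$ nodes, and $d^{\pi'}\le2d^\mu$. Also, $d^\mu((h,s_g),1)\ge1/8$ for $h\ge2$. By (1), both $u^{\pi'}(x_1)$ and $u^{\pi^*}(h,s_g)$ are $O(H\iota/N)$.

The corresponding errors in Lemma 5.1 are $O(H\sqrt{H\iota/N})$. Since $\eta G\ge H\sqrt{kC\iota/N}/32$, they are at most $\eta G$ when $S_0$ is large. Hence
$$\underline Q(x_1,2)\ge V^*(x_1)-2\eta G>0,\tag{12}$$
and $\underline V(h,s_g)-\underline V(h,s_b)\ge G-\eta G\ge G/2$ for $2\le h\le L+2$.

**Action 1 receives a large penalty.** Let $y$ be a coin node. By (1), $n(y,1)\le N/(kC)$, and by hypothesis $\iota\le N/(kC)$. Thus $\lambda(y,1)\ge64\eta^2$.

The standard deviation of $\underline V$ after $y$ is at least $G/4$, so (3) gives $b(y,1)\ge4\eta G$. Actions that $\mu$ never plays have $\underline Q=0$. Since $V^*(y)\ge G/2\ge4\eta G$, (4) yields
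$$\underline V(y)\le V^*(y)-4\eta G.$$
Every trajectory that starts with action $1$ reaches a coin node, and the transitions from $s_w$ do not depend on the action. Applying the last inequality of (4) backward through $s_w$ gives
$$\underline Q(x_1,1)\le V^*(x_1)-4\eta G.$$

Comparing with (12), VI-LCB chooses action $2$ at $x_1$. At every other node, all actions except action $1$ have $\underline Q=0$, so it chooses action $1$. Thus $\underline\pi=\pi'$, and
$$\mathrm{SubOpt}(\underline\pi)=\eta G\gtrsim\sqrt{H^3SC\iota/N}.\qquad∎$$
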